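# The Sample Complexity of Marginalized Operators for Off-policy Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we determine how many transitions are needed to learn a marginalized operator that contracts at a prescribed small rate $\eta$. For $S$ states, effective horizon $H$, at most $H$ actions and bounded marginalized importance ratios, the answer is $(S^2H^{3/2}+SH^2)/\eta^2$, up to logarithmic factors. The lower bound holds for every estimator of the TD weights, even with adaptive access to a generative model. The exponent $3/2$ comes from expressing the operator through ratios: it drops to $1$ if the learner may output weighted visitation measures directly. A two-round algorithm, which allocates samples using effective resistances, attains both rates. Finally, we show that adaptivity is necessary, since the optimal rate for non-adaptive sampling is $S^2H^2/\eta^2$.

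## 1 Introduction

Off-policy evaluation seeks the value of a target policy $\pi$ from experience generated by a behavior policy $\mu$. Multi-step operators such as Retrace (Munos et al., 2016) weight Bellman errors by products of trace coefficients. These are computed from the two policies, so contraction costs no data, but long products can have large variance. Marginalized importance sampling (IS) replaces the products by ratios of visitation distributions (Liu et al., 2018; Xie et al., 2019). The ratios depend on the dynamics and have to be learned.

Tang et al. (2022) joined the two approaches in their *marginalized operators*, which attach a *TD weight* to each starting pair and visited pair. They observed that the weights need not be exact. Any weights that approximately satisfy the balance equations give a contraction with the correct fixed point. They proposed estimators and related the contraction rate to a population loss, but did not determine how much data a good rate requires.

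We answer this question for finite Markov decision processes, up to logarithmic factors (Section 3). Two constructions limit every possible estimator (Section 4). One of them uses a random walk on a cycle to amplify a small error in the behavior visitation distribution by a factor $\sqrt H$. We then match the lower bounds with an algorithm whose analysis treats the discounted chain as an electrical network (Section 5). All proofs are in Appendix A.

Our results concern the sup-norm contraction rate of one application of the operator, which is the quantity studied by Tang et al. They do not imply that iteration with less accurate weights must diverge.

## 2 Background

### 2.1 Markov decision processes

Consider a Markov decision process (MDP) with $S$ states $\mathcal X$, $A$ actions $\mathcal A$, transition kernel $p$ and discount $\gamma$. Let $H=1/(1-\gamma)$. For a policy $\nu$, let $P^\nu$ be its transition matrix on state-action pairs. Measures are row vectors, and $\mathbf 1_z$ is the indicator of $z$. The discounted visitation distribution from a pair $z$ is
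$$d_z^\nu=H^{-1}\mathbf 1_z(I-\gamma P^\nu)^{-1}.$$
An instance $(p,\pi,\mu)$ is *$C$-covered* if $d_z^\pi\le C d_z^\mu$ entrywise for all $z$. In other words, all marginalized IS ratios are at most $C$.

### 2.2 Marginalized operators

Given real TD weights $w_z(z')$, define the *flow* $D_z=H\,w_z\odot d_z^\mu$, where $\odot$ is the entrywise product. With $\mathcal T^\pi$ the Bellman operator, the marginalized operator is
$$\mathcal M^wQ(z)=Q(z)+D_z(\mathcal T^\pi Q-Q).$$
It fixes $Q^\pi$. For any row vector $D$, define the *residual*
$$E_z(D)=\mathbf 1_z-D(I-\gamma P^\pi).$$
Then $\mathcal M^wQ(z)-\mathcal M^wQ'(z)=E_z(D_z)(Q-Q')$. As in Section 3.1 of Tang et al. (2022), the contraction rate is therefore exactly
$$\eta^w=\max_z\|E_z(D_z)\|_1 .$$
It does not depend on the rewards.

### 2.3 Learning from a generative model

The learner knows $\pi,\mu,\gamma,C$. A query at a pair $z$ returns an independent sample from $p(\cdot|z)$. We study three sample complexities. Each requires success with probability at least $2/3$ on every $C$-covered instance.

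- $N_{\rm wt}$ is the least number of adaptive queries needed to output weights with $\eta^w\le\eta$.
- $N_{\rm flow}$ is the least number of adaptive queries needed to output vectors $D_z$ with $\max_z\|E_z(D_z)\|_1\le\eta$. Up to scaling, these are feasible points of the relaxed linear programs in Section 4.3 of Tang et al. (2022).
- $N_{\rm fix}$ is defined as $N_{\rm wt}$, but the possibly random list of queries is chosen before any answer is seen.

A learner that outputs weights does not know its own flows, because $d_z^\mu$ is unknown.

**Remarks on notations.** Throughout, $S,H\ge16$, $A\ge2$ and
$$J=\min\{S,\sqrt H\}.$$
The symbols $\lesssim,\gtrsim,\asymp$ and $O(\cdot)$ hide absolute constants, and $\tilde O$ also hides logarithms. For a measure $f$ on states, $(f\otimes\nu)(x,a)=f(x)\nu(a|x)$.

## 3 The Sample Complexity of Contractive Marginalized Operators

The following theorem is our main result.

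**Theorem 1.** *Let $C\ge4$ and $0<\eta\le1/1600$. Define*
$$
\begin{aligned}
\Phi_{\rm wt}&=S^2(A+H)J+SH^2,\\
\Phi_{\rm flow}&=S^2(A+H)+SH^2,\\
\Phi_{\rm fix}&=S^2AJ+S^2H^2.
\end{aligned}
$$
*For each of the three problems,*
$$\frac{\Phi}{\eta^2}\ \lesssim\ N\ \lesssim\ C^2\log^2\!\Big(\frac{SAHC}{\eta}\Big)\frac{\Phi}{\eta^2}.$$

The theorem follows from Propositions 1, 2 and 4 below. For $A\le H$ the rates simplify as follows. In the first row we use that $SH^2$ dominates when $S\le\sqrt H$.

| Output | Sampling | Order of $\Phi$ |
|---|---|---|
| TD weights | adaptive | $S^2H^{3/2}+SH^2$ |
| Flows | adaptive | $S^2H+SH^2$ |
| TD weights | non-adaptive | $S^2H^2$ |

When also $S\ge H$, the three problems are separated by successive factors of $\sqrt H$.

**Consequences for estimated marginalized operators.** The lower bound on $N_{\rm wt}$ allows arbitrary real weights, including those with no multi-step equivalent. It applies to trajectory data, since a trajectory can be simulated with one query per transition. It therefore limits the saddle-point, Fenchel-dual and tabular estimators of Tang et al. (2022), and any replacement for them.

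**Comparison with policy evaluation.** For rewards in $[0,1]$, applying an operator of rate $\eta$ to $Q=0$ gives error at most $\eta H$. That accuracy can be reached directly with $\tilde O(SAH/\eta^2)$ queries (Li et al., 2020). The weights must work for every $Q$ at once. For fixed $A$, this raises the cost by a factor of at least $S\sqrt H+H$, up to logarithms.

**Related work on learning weights and models.** Uehara et al. (2020, 2021) give finite-sample guarantees for minimax weight learning. They consider one initial distribution, with data drawn from the denominator of the ratio. The closest result for flows is operator splitting value iteration (Rakhsha et al., 2022). It uses the rows of $(I-\gamma\hat P^\pi)^{-1}$ for an approximate model and has rate at most $\gamma H\|P^\pi-\hat P^\pi\|_\infty$. With the usual $\ell_1$ bound for an empirical model, this gives $N_{\rm flow}=\tilde O(S^2AH^2/\eta^2)$. Theorem 1 improves that bound to the optimal one. We know of no earlier minimax rate for the contraction of learned TD weights.

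## 4 Understanding the Lower Bounds

All our examples have two distinguished actions, $+1$ and $-1$. At every state, $\mu$ is uniform on these two and $\pi$ chooses $+1$. Further actions copy $+1$ unless stated otherwise. The dynamics hide independent signs $\sigma$ in perturbations of size $\epsilon\le1/2$. We show that contractive weights reveal most of the signs.

### 4.1 A frequently visited state

Take a hub $x_\star$ and $2m$ leaves $(j,s)$, where $m=\lfloor (S-1)/2\rfloor$, $j\in[m]$ and $s=\pm1$. Every state other than the hub moves to the hub, and
$$p\big((j,s)\mid x_\star,a\big)=\frac{1+\epsilon\,a\,s\,\sigma_j}{2m}.$$
The hub is visited about $H/2$ times, and the same estimation error enters the residual at each visit. Perturbations of order $\eta/H$ must therefore be detected.

**Proposition 1.** *Under the assumptions of Theorem 1, $N_{\rm wt},N_{\rm flow}\gtrsim SH^2/\eta^2$ and $N_{\rm fix}\gtrsim S^2H^2/\eta^2$.*

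### 4.2 Amplification by a random walk

Let $k=\lfloor\min\{S/4,\sqrt H\}\rfloor$, $m=\lfloor S/(4k)\rfloor$ and $\theta=2\pi/k$. Take $m$ cycles with states $(j,u,s)$. Here $j\in[m]$ names the cycle, $u\in\mathbb Z_k$ is a position and $s=\pm1$ is a label. Action $a$ draws a uniform sign $t$ and moves to $(j,u+t,at)$.

The remaining states, at least $S/2$ of them, are *sources*. There are two variants, with index sets $\mathcal I$.

- In the first, $\mathcal I$ is the set of source states. Every action leaves the source with probability $q=1/H$ and otherwise stays.
- In the second, $\mathcal I$ is the set of all state-action pairs at sources, and $q=1$.

On leaving $i\in\mathcal I$, the next state is $(j,u,s)$ with probability
$$\frac{1+\epsilon\,\sigma_{ij}\cos\theta u}{2mk}.$$

The position performs the same random walk under both policies. Under $\mu$ the label is noise, while under $\pi$ it records the last step. Good weights must therefore encode how the behavior visitation changes between neighboring positions. An error of size $\epsilon$ in its shape contributes about $\epsilon/k$ per step for about $k^2$ steps. So each sign occupies $k$ times more states than in a direct encoding, but takes $k^2$ times more samples to learn.

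**Proposition 2.** *Under the assumptions of Theorem 1, $N_{\rm wt}\gtrsim S^2(A+H)J/\eta^2$ and $N_{\rm flow}\gtrsim S^2(A+H)/\eta^2$.*

## 5 Estimating TD Weights at the Optimal Rate

The cycle example shows that we must control how the relative error in $d^\mu_z$ varies along transitions. We first study this variation for a single Markov chain.

### 5.1 The network of a discounted chain

Let $0<\tau\le1/S$ and $L\ge\log(3H/\tau)$. Let $K$ be a transition matrix on $\mathcal X$ with all entries at least $\tau/H$. The algorithm will enforce this condition by smoothing. Put
$$G=(I-\gamma K)^{-1},\qquad F(x,y)=G(x,y)/G(y,y).$$
Thus $F(x,y)$ is the probability of ever visiting $y$ from $x$ when the chain is killed with probability $1/H$ per step.

Fix an initial distribution $\alpha$ and let $f=\alpha G$. Add a vertex $o$, and give the directed edges the weights
$$c_{oy}=\alpha(y),\qquad c_{xy}=\gamma f(x)K(x,y),\qquad c_{xo}=f(x)/H.$$
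Edges of weight zero are discarded. Inflow equals outflow at each vertex, and the total weight is $H+1$.

Extend functions $h$ on $\mathcal X$ by $h(o)=0$. Write $\nabla_{xy}h=h(x)-h(y)$, and define
$$\mathrm{TV}(h)=\sum_ec_e|\nabla_eh|,\qquad \|h\|^2=\tfrac12\sum_ec_e(\nabla_eh)^2,\qquad \ell_e=c_e\max_{h\ne0}\frac{(\nabla_eh)^2}{\|h\|^2}.$$
The maximum is the effective resistance of $e$ in the symmetrized network.

A unit of extra mass injected at $u$ changes $f$ by the relative amount $\rho_u(y)=G(u,y)/f(y)$. Set $\rho_o=0$ and $R_{xy}=\|\rho_x-\rho_y\|^2$.

**Lemma 1.** *We have $\sum_e\ell_e=2S$. For every state $u$ and edge $e$,*
$$c_e|\nabla_e\rho_u|\le c_eR_e\le\ell_e,\qquad \mathrm{TV}(\rho_u)\le3J\sqrt L .$$

In this sense, no chain amplifies errors much more than the cycles of Section 4.2.

### 5.2 Allocating samples

Let $\bar\ell_e$ be the value of $\ell_e$ when $\alpha$ is uniform. Define the *score* of a state by
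$$\phi_x(K)=\sum_{y\in\mathcal X}\frac{F(y,x)}{F(x,y)}\min\big\{\bar\ell_{xy},\ \gamma K(x,y)G(x,x)\big\}.$$

**Lemma 2.** *For every initial distribution $\alpha$ and state $x$,*
$$\sum_{y\in\mathcal X}F(y,x)\,c_{xy}R_{xy}\le\phi_x(K).$$
*Moreover, $\sum_x\phi_x(K)\le10SL$.*

A single set of scores thus serves all starting pairs, and only a few states can be as costly as the hub of Section 4.1.

Let row $x$ of $\hat K$ be the empirical distribution of $n_x\ge Hn$ samples from $K(x,\cdot)$. Assume that either $\hat\alpha=\alpha$, or $\alpha\ge\tau$ entrywise and $\hat\alpha$ is the empirical distribution of $n$ samples from $\alpha$. All samples are independent. Define
$$\hat f=\hat\alpha(I-\gamma\hat K)^{-1},\quad h=\frac{\hat f}{f}-1,\quad \xi=\hat\alpha-\alpha+\gamma f(\hat K-K),\quad \zeta=\max_x\frac{1+\phi_x(K)}{n_x}.$$

**Proposition 3.** *There is an absolute constant $b_0\ge1$ such that, if $n\tau\ge b_0L$, the following hold with probability $1-O(S^2e^{-L})$.*

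*(a) Entrywise, $|h|\le1/2$ and $|\hat K-K|\le K/2$.*

*(b) $\|\hat\alpha-\alpha\|_1+\|\xi\|_1\lesssim\sqrt{LS/n}+H\sqrt{L\zeta}$.*

*(c) If $n\ge L^2SJ$, then $\mathrm{TV}(h)\lesssim L\sqrt{SJ/n}+H\sqrt{L\zeta}$.*

### 5.3 The algorithm

Let $\delta$ be the failure probability and let $b_1,b_2$ be large absolute constants. Set
$$\epsilon=\frac{\eta}{b_1C},\quad L=b_2\log\frac{SAH}{\epsilon\delta},\quad\lambda=\frac{\epsilon}{JL},\quad\tau=\frac\lambda S,\quad n=\Big\lceil\frac{b_0L^2SJ}{\epsilon^2}\Big\rceil .$$
These choices give $L\ge\log(3H/\tau)$ and $n\tau\ge b_0L$. All sample counts are rounded up.

For $\nu\in\{\pi,\mu\}$, let $K_0^\nu(x,y)=\sum_a\nu(a|x)p(y|x,a)$. We sample from the smoothed distributions
$$K^\nu(x,y)=\Big(1-\frac\lambda H\Big)K_0^\nu(x,y)+\frac{\lambda}{HS},\qquad \alpha_z(y)=(1-\lambda)p(y|z)+\frac\lambda S .$$
Each such sample costs at most one query.

**Algorithm 1 (two-round estimation of TD weights).**

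1. Form pilot estimates $\tilde K^\pi,\tilde K^\mu$ from $Hn$ samples per row. Set $\tilde\phi_x=1+\phi_x(\tilde K^\pi)+\phi_x(\tilde K^\mu)$. If a pilot estimate has a zero entry, set $\tilde\phi\equiv1$ instead.
2. Using fresh samples, form each $\hat\alpha_z$ from $n$ samples. Form row $x$ of each of $\hat K^\pi,\hat K^\mu$ from
$$n_x=Hn+\frac{L^2SH^2}{\epsilon^2}\cdot\frac{\tilde\phi_x}{\sum_y\tilde\phi_y}$$
samples.
3. For each $z$, put $\hat f_z=\hat\alpha_z(I-\gamma\hat K^\mu)^{-1}$ and $\hat B_z=\mathbf 1_z+\gamma\hat f_z\otimes\mu$. Let $\hat d_z$ solve the linear program
$$\min_{d\ge0}\ \|\hat\alpha_z-d(I-\gamma\hat K^\pi)\|_1\quad\text{subject to}\quad\mathbf 1_z+\gamma d\otimes\pi\le4C\hat B_z .$$
4. Put $\hat D_z=\mathbf 1_z+\gamma\hat d_z\otimes\pi$ and output $w_z=\hat D_z/\hat B_z$, with $0/0=0$.

**Proposition 4.** *Let $\eta,\delta\in(0,1)$. On every $C$-covered instance, Algorithm 1 makes $O(C^2L^2\Phi_{\rm wt}/\eta^2)$ queries and outputs weights in $[0,4C]$. With probability at least $1-\delta$, they satisfy $\eta^w\le\eta$. Variants of the algorithm solve the flow problem and the non-adaptive problem with $\Phi_{\rm flow}$ and $\Phi_{\rm fix}$ in place of $\Phi_{\rm wt}$.*

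**Related ideas.** The identity $\sum_e\ell_e=2S$ is Foster's theorem (Foster, 1949), which Tetali (1994) extended to Markov chains. Sampling by effective resistance is due to Spielman and Srivastava (2011). Measuring perturbations of a directed network in its symmetrized energy follows Cohen et al. (2017). The entropy argument in Lemma 1 is the one used to bound the variation of martingales of probabilities (Neyman, 2013). Schild et al. (2018) study related $\ell_1$ norms of electrical flows. We prove the versions that we need.

## 6 Conclusion

We have determined the minimax cost of learning contractive marginalized operators under bounded coverage, up to logarithmic factors. Although contraction tolerates inexact weights, reaching a small constant rate is polynomially more expensive than evaluating the policy. Expressing the operator through ratios can cost a factor $\sqrt H$, and non-adaptive sampling can cost another. Our bounds leave open the sharp dependence on $C$ and the regime in which $\eta$ is close to one.

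## References

Cohen, M. B., Kelner, J., Peebles, J., Peng, R., Rao, A. B., Sidford, A., and Vladu, A. (2017). Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. *STOC*.

Foster, R. M. (1949). The average impedance of an electrical network. In *Reissner Anniversary Volume*.

Li, G., Wei, Y., Chi, Y., and Chen, Y. (2020). Breaking the sample size barrier in model-based reinforcement learning with a generative model. arXiv:2005.12900.

Liu, Q., Li, L., Tang, Z., and Zhou, D. (2018). Breaking the curse of horizon: Infinite-horizon off-policy estimation. *NeurIPS*.

Munos, R., Stepleton, T., Harutyunyan, A., and Bellemare, M. G. (2016). Safe and efficient off-policy reinforcement learning. arXiv:1606.02647.

Neyman, A. (2013). The maximal variation of martingales of probabilities and repeated games with incomplete information. *Journal of Theoretical Probability*.

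Rakhsha, A., Wang, A., Ghavamzadeh, M., and Farahmand, A.-m. (2022). Operator splitting value iteration. arXiv:2211.13937.

Schild, A., Rao, S., and Srivastava, N. (2018). Localization of electrical flows. *SODA*. arXiv:1708.01632.

Spielman, D. A. and Srivastava, N. (2011). Graph sparsification by effective resistances. *SIAM Journal on Computing*.

Tang, Y., Rowland, M., Munos, R., and Valko, M. (2022). Marginalized operators for off-policy reinforcement learning. *AISTATS*. arXiv:2203.16177.

Tetali, P. (1994). An extension of Foster's network theorem. *Combinatorics, Probability and Computing*.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Uehara, M., Huang, J., and Jiang, N. (2020). Minimax weight and Q-function learning for off-policy evaluation. *ICML*. arXiv:1910.12809.

Uehara, M., Imaizumi, M., Jiang, N., Kallus, N., Sun, W., and Xie, T. (2021). Finite sample analysis of minimax offline reinforcement learning: Completeness, fast rates and first-order efficiency. arXiv:2102.02981.

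Xie, T., Ma, Y., and Wang, Y.-X. (2019). Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling. arXiv:1906.03393.

## Appendix A: Proof of theoretical results

### A.1 Recovering hidden signs

We use the following adaptive form of Assouad's lemma (see Tsybakov, 2009).

**Lemma 3.** *Consider MDPs indexed by $\sigma\in\{\pm1\}^{\mathcal I\times[m]}$, in which each next-state distribution depends on at most one row $\sigma_i$. Suppose that $\sigma_{ij}$ enters it only by multiplying the probabilities in a block of mass $q/m$ by $1+\epsilon\sigma_{ij}g(y)$. Here the blocks are disjoint, $|g|\le1$ and $\epsilon\le1/2$.*

*Suppose that, for every $\sigma$, a learner makes at most $N$ expected queries at pairs that depend on $\sigma$, and with probability at least $2/3$ recovers all but a fraction $1/20$ of the signs. Then*
$$N\ge\frac{|\mathcal I|\,m}{100\,q\,\epsilon^2}.$$

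*Proof.* Flipping $\sigma_{ij}$ changes an affected next-state distribution by $\mathrm{KL}\le\chi^2\le8q\epsilon^2/m$. Let $\overline{\mathrm{KL}}$ be the divergence between the laws of the transcript before and after this flip, averaged over $\sigma,i,j$. The chain rule gives
$$\overline{\mathrm{KL}}\le \frac{8q\epsilon^2N}{|\mathcal I|m}.$$
By the two-point testing bound, Pinsker's inequality and Jensen's inequality, the average fraction of wrong signs is at least $\frac12\big(1-(\overline{\mathrm{KL}}/2)^{1/2}\big)$. It is also at most $1/3+1/20<0.4$. Hence $\overline{\mathrm{KL}}\ge0.08$. ∎

### A.2 Proof of Proposition 1

Take $\epsilon=60\eta/H$. From any starting pair and at any time, each state is at most $1+\epsilon$ times as likely under $\pi$ as under $\mu$. The action contributes a factor of at most $2$, so the instances are $4$-covered.

Fix a starting pair $z$ at a leaf. Since $\mu$ averages the two actions, $d_z^\mu$ does not depend on $\sigma$. In all three problems, $D=D_z$ is therefore a known function of the output. Suppose that $\|E_z(D)\|_1\le\eta$.

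Let $\beta=\sum_a aD(x_\star,a)$, where copies of $+1$ count as $+1$. Let $Q$ be the Q-function of $\pi$ for the reward that equals $a$ at $(x_\star,a)$ and zero elsewhere. Then $Q(z)=\gamma/(1-\gamma^2)$ and $\|Q\|_\infty\le1/(1-\gamma^2)$. Hence
$$\gamma\beta=\gamma\big(\mathbf 1_z-E_z(D)\big)Q\ge\frac{\gamma(\gamma-\eta)}{1-\gamma^2}\ge\frac H3 .$$

Sum the residual over the actions at leaf $(j,+1)$, and subtract the corresponding sum at $(j,-1)$. The result is $\gamma\beta\epsilon\sigma_j/m-y_j$, where $y_j$ is a known function of $D$. Estimate $\sigma_j$ by the sign of $y_j$. Each mistake contributes at least $H\epsilon/(3m)=20\eta/m$ to $\|E_z(D)\|_1$, so there are at most $m/20$ mistakes.

By Lemma 3 with $|\mathcal I|=q=1$, for some $\sigma$ the hub receives $\gtrsim SH^2/\eta^2$ expected queries. Against a non-adaptive learner with budget $N$, place the hub at a state that receives at most $N/S$ expected queries. ∎

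### A.3 Proof of Proposition 2

Note that $k\ge\max\{4,J/5\}$, $k^2\le H$ and $m\ge S/(8k)$. Take $\epsilon=1600\eta/k$, so that $\epsilon k\le1$.

**Coverage.** Given the starting pair, the law of the state with its label omitted is the same under both policies. Under $\mu$, the label is uniform given the position. The only exception is a label produced by the initial action, and then the full state has the same law under both policies. The label and the action each contribute a factor of at most $2$, so the instances are $4$-covered.

**The residual on one cycle.** Suppose that $\eta^w\le\eta$. Fix $i\in\mathcal I$. Let $z$ be any pair at state $i$ in the first variant, and let $z=i$ in the second.

At a cycle pair whose action is not $+1$, the residual equals $-D_z$. Setting the weight there to zero removes this residual, and changes the other residuals by at most $\gamma$ times its magnitude. We may thus assume that these weights vanish.

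Let $\Sigma$ be the sum of $D_z$ over the actions at the starting state. The flow into the cycles is $\iota=\gamma q\Sigma$, which depends on $w$ but not otherwise on $\sigma$. The residuals at the starting state sum to $1-(1-\gamma+\gamma q)\Sigma$. Since $q\ge1/H$, this gives
$$\iota\ge(1-\eta)\frac{\gamma}{1+\gamma}\ge\frac13 .\tag{1}$$

Fix a cycle $j$ and write $\sigma=\sigma_{ij}$. The function $\cos\theta u$ is an eigenfunction of the walk, with eigenvalue $\cos\theta$. Hence $d_z^\mu((j,u,s),+1)$ is a known constant times $1+\epsilon\sigma\kappa\cos\theta u$, where
$$\kappa=\frac{1-\gamma}{1-\gamma\cos\theta}\le1.$$
We can therefore write
$$D_z((j,u,s),+1)=v(u,s)(1+\epsilon\sigma\kappa\cos\theta u),$$
with $v$ a known function of $w$. Put $\bar v(u)=v(u,+1)+v(u,-1)$.

Under action $+1$, label $s$ at position $u$ is reached from position $u-s$. So the residual on this cycle is $e_0+\epsilon\sigma e_1$, where
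$$
\begin{aligned}
e_0(u,s)&=\frac{\iota}{2mk}+\frac\gamma2\bar v(u-s)-v(u,s),\\
e_1(u,s)&=\kappa\cos(\theta u)\,e_0(u,s)+\frac{(1-\kappa)\iota}{2mk}\cos\theta u+\frac{\gamma\kappa}2\bar v(u-s)\big[\cos\theta(u-s)-\cos\theta u\big].
\end{aligned}
$$

**No weights suit both signs.** Let $M=\max_\pm\|e_0\pm\epsilon e_1\|_1$. Then $\|e_0\|_1\le M$ and $\|e_1\|_1\le M/\epsilon$. Summing $e_0$ against $1$ and against $\cos2\theta u$ gives
$$\sum_u\bar v(u)\ge H\Big(\frac\iota m-M\Big),\qquad\Big|\sum_u\bar v(u)\cos2\theta u\Big|\le\frac{M}{1-\gamma\cos2\theta}\le HM .\tag{2}$$

Now sum the formula for $e_1$ against $s\sin\theta u$. The middle term cancels over $s$. For the last term, shift $u$ and use
$$\sum_{s=\pm1}s\sin\theta(u+s)\big[\cos\theta u-\cos\theta(u+s)\big]=\sin\theta\,\big[1+(1-2\cos\theta)\cos2\theta u\big].$$
Since $|1-2\cos\theta|\le1$ for $k\ge4$, (2) yields
$$\frac{2M}\epsilon\ \ge\ \|e_1\|_1+\|e_0\|_1\ \ge\ \frac{\gamma\kappa H\sin\theta}{2}\Big(\frac\iota m-2M\Big).$$
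We have $1/(\kappa H)\le1/H+\theta^2/2\le21/k^2$ and $\sin\theta\ge4/k$. The coefficient on the right is thus at least $k/12$. It follows that $(24+2\epsilon k)M\ge\epsilon k\iota/m$, which is immediate if the bracket is negative. By (1) and $\epsilon k\le1$,
$$M\ge\frac{\epsilon k}{80m}=\frac{20\eta}m .$$

**Decoding.** Estimate $\sigma_{ij}$ by a sign that minimizes $\|e_0\pm\epsilon e_1\|_1$. After a mistake, the true residual on cycle $j$ has norm $M$. Each row $\sigma_i$ therefore contains at most $m/20$ mistakes. Lemma 3 gives
$$N_{\rm wt}\gtrsim\frac{|\mathcal I|}{q}\cdot\frac{SJ}{\eta^2}.$$
The two variants have $|\mathcal I|/q\ge SH/2$ and $|\mathcal I|/q\ge SA/2$.

**Flows.** Replace the cycles by $2m$ absorbing leaves $(j,s)$, with $m=\lfloor S/4\rfloor$. Use exit probabilities $(1+\epsilon s\sigma_{ij})/(2m)$, where $\epsilon=60\eta$. These instances are $2$-covered.

Suppose that $D_z$ puts total flow $\Sigma'$ on an index $i'\ne i$. Deleting this flow removes at least $(1-\gamma+\gamma q)|\Sigma'|$ of residual and adds at most $\gamma q|\Sigma'|$. We may thus delete all such flow, and (1) holds as before.

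The residual sums at $(j,+1)$ and $(j,-1)$ differ by $\iota\epsilon\sigma_{ij}/m-y_j$, with $y_j$ known. Decoding as in Section A.2, each mistake costs at least $20\eta/m$. Lemma 3 gives $N_{\rm flow}\gtrsim(|\mathcal I|/q)\,S/\eta^2$. ∎

### A.4 Proof of Lemma 1

We first record some facts about the network. The definitions and Cauchy–Schwarz give
$$\mathrm{TV}(h)\le2\sqrt H\|h\|,\qquad\sum_xf(x)h(x)^2\le2H\|h\|^2,\qquad\sum_xf(x)|h(x)|\le H\,\mathrm{TV}(h).\tag{3}$$

At each step the killed chain moves to $y$ with probability at least $\gamma\tau/H$, and it dies with probability $1/H$. Hence $F(x,y)\ge\gamma\tau/(1+\gamma\tau)\ge\tau/2$. Writing $F(\alpha,y)=\sum_x\alpha(x)F(x,y)$, we get
$$\rho_u(y)=F(u,y)/F(\alpha,y)\le2/\tau.$$

Define the bilinear form
$$\mathcal B(h,g)=(f\odot h)(I-\gamma K)g=\sum_{x,y}c_{xy}h(x)\nabla_{xy}g,$$
where the sum includes $o$. Since inflow equals outflow, $\mathcal B(h,h)=\|h\|^2$. Let $\rho^y$ be the function $u\mapsto\rho_u(y)$. Then $\mathcal B(\rho_u,g)=g(u)$ and $\mathcal B(h,\rho^y)=h(y)$. In particular,
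$$R_{xy}=\rho_x(x)-\rho_y(x)-\rho_x(y)+\rho_y(y),\qquad\|\rho^y\|^2=\rho_y(y)\le2/\tau .\tag{4}$$

**Resistances.** Take a basis $\psi_1,\dots,\psi_S$ that is orthonormal for $\|\cdot\|$. Then $\ell_e=c_e\sum_i(\nabla_e\psi_i)^2$, so $\sum_e\ell_e=2S$. The function $h=\rho_x-\rho_y$ satisfies $\nabla_{xy}h=\|h\|^2=R_{xy}$. This gives $c_{xy}R_{xy}\le\ell_{xy}$.

For $x\ne y$, let $g=\rho^x-\rho^y$. Evaluating $\mathcal B(\mathbf 1_u,g)$ shows that
$$\sum_vc_{uv}\nabla_{uv}g=\mathbf 1_x(u)-\mathbf 1_y(u)\qquad(u\in\mathcal X).$$
This also holds at $u=o$, because both sides sum to zero over all vertices. The network is strongly connected. By the maximum principle, $g$ is largest at $x$ and smallest at $y$. Since $g(o)=0$,
$$|\nabla_{xy}\rho_u|=|g(u)|\le g(x)-g(y)=R_{xy}.$$
Summing over edges with weights $c_e$ also gives $\mathrm{TV}(\rho_u)\le2S$.

**Entropy.** Let $s=1+\rho_u$. Conservation of flow gives
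$$\sum_{x,y}c_{xy}s(x)\log\frac{s(x)}{s(y)}=\mathcal B(\rho_u,\log s)=\log s(u)\le L .$$
The edge measures $c_{xy}s(x)$ and $c_{xy}s(y)$ both have mass $2H+1$, and their $\ell_1$ distance is $\mathrm{TV}(\rho_u)$. Pinsker's inequality gives $\mathrm{TV}(\rho_u)\le\sqrt{2(2H+1)L}$. Together with the bound $2S$, this proves the lemma. ∎

### A.5 Proof of Lemma 2

For states $x,y$, (4) gives
$$f(x)R_{xy}=G(x,x)\Big[1-F(y,x)+\big(1-F(x,y)\big)\frac{F(\alpha,x)}{F(\alpha,y)}\Big].$$
By the strong Markov property, $F(y,x)\le F(\alpha,x)/F(\alpha,y)\le1/F(x,y)$. Define
$$\Gamma_{xy}=\gamma K(x,y)G(x,x)\big(1-F(x,y)F(y,x)\big),$$
which does not depend on $\alpha$. Then, for every $\alpha$,
$$\Gamma_{xy}\le c_{xy}R_{xy}\le\Gamma_{xy}/F(x,y).$$
The left inequality for uniform $\alpha$, with Lemma 1, gives $\Gamma_{xy}\le\bar\ell_{xy}$. Also $\Gamma_{xy}\le\gamma K(x,y)G(x,x)$. The right inequality now proves the first claim.

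In $\sum_x\phi_x(K)$, the terms with $F(x,y)>1/2$ total at most $2\sum_e\bar\ell_e=4S$. For the others, fix $y$ and $t=2^{-j}$ with $j\ge1$, and let
$$U=\{x:t/2<F(x,y)\le t\}.$$
Let $Z$ count the transitions from $U$ to $y$ made by the killed chain started at $y$. Each further such transition requires entering $U$ and then reaching $y$. Thus $\mathbb P(Z\ge r)\le t^r$, and
$$\sum_{x\in U}\gamma G(y,x)K(x,y)=\mathbb EZ\le2t .$$
Since $F(y,x)G(x,x)=G(y,x)$, the terms with this $y$ and $x\in U$ total at most $4$. At most $\log_2(2/\tau)\le1.5L$ values of $j$ occur. The full sum is at most $4S+6SL\le10SL$. ∎

### A.6 Proof of Proposition 3

**Concentration.** Let $Z$ be a fixed linear function of $(\hat\alpha-\alpha,\hat K-K)$, with variance $v$. It is a sum of independent centered terms, one per sample. Every atom of every sampled distribution has expected count at least $n\tau\ge L$. So if a term can take the value $y$, then $v\ge Ly^2$. Bernstein's inequality with the range bound $\sqrt{v/L}$ gives
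$$|Z|\le3\sqrt{Lv}\quad\text{with probability at least }1-2e^{-L}.\tag{5}$$

Define
$$h_1=\sum_u\xi(u)\rho_u,\qquad t_x=\gamma\sum_u(\hat K-K)(x,u)\rho_u .$$
We work on the event that (5) holds for the following $O(S^2)$ quantities:

- the entries of $\hat\alpha-\alpha$, $\hat K-K$, $\xi$, $h_1$ and each $t_x$;
- the differences $\nabla_eh_1$;
- the coordinates of $h_1$ and each $t_x$ in a fixed orthonormal basis for $\|\cdot\|$.

For large $b_0$, this immediately gives $|\hat K-K|\le K/2$ and $\|\hat\alpha-\alpha\|_1\le3\sqrt{LS/n}$.

**Part (a).** Let $n_*=\min_xn_x\ge Hn$. For any function $g$, bound its variance under $K(x,\cdot)$ by its second moment about $g(x)$. Since $f(x)\le H$, this gives
$$\mathrm{Var}(\xi g)\le\frac1n\sum_u\alpha(u)g(u)^2+\sum_{x,u\in\mathcal X}\frac{f(x)}{n_x}c_{xu}(\nabla_{xu}g)^2\le\frac2n\|g\|^2 .\tag{6}$$
In the same way,
$$\sum_xf(x)\mathrm{Var}\big(\gamma[(\hat K-K)g](x)\big)\le2\|g\|^2/n_*.$$

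Apply these bounds to $g=\rho^y$, using (4). Apply them also to each orthonormal coordinate of the map $u\mapsto\rho_u$, and sum over coordinates using $\sum_ec_eR_e\le2S$. With (5), we obtain
$$h_1(y)^2\lesssim\frac L{n\tau},\quad\|h_1\|^2\lesssim\frac{LS}n,\quad\sum_xf(x)t_x(y)^2\lesssim\frac L{n_*\tau},\quad\sum_xf(x)\|t_x\|^2\lesssim\frac{LS}{n_*}.$$

Subtracting the equations for $\hat f$ and $f$ gives
$$(f\odot h)(I-\gamma K)=\xi+\gamma(f\odot h)(\hat K-K).$$
Equivalently, $h=h_1+h_2$ with $h_2=\sum_xf(x)h(x)t_x$. By Cauchy–Schwarz and (3),
$$\|h_2\|\lesssim\sqrt{LSH/n_*}\;\|h\|,\qquad|h_2(y)|\lesssim\sqrt{L/(n\tau)}\;\|h\| .\tag{7}$$
Since $LSH/n_*\le L/(n\tau)\le1/b_0$, a large $b_0$ gives $\|h_2\|\le\|h\|/2$. Therefore
$$\|h\|\le2\|h_1\|\lesssim\sqrt{LS/n}.\tag{8}$$
The pointwise bounds now give $|h(y)|\lesssim b_0^{-1/2}$, which proves (a).

**Splitting the variance.** Call a transition $(x,u)$ *near* if $F(u,x)\ge1/2$, and *far* otherwise. We have
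$$\frac1{G(x,x)}=1-\gamma\sum_uK(x,u)F(u,x)\ge\frac\gamma2\sum_{u:\,(x,u)\text{ far}}K(x,u).$$
Since $f(x)\le G(x,x)$, the far transitions out of $x$ have total weight $\sum c_{xu}\le2$. Use $(\nabla_{xu}g)^2\le2g(x)^2+2g(u)^2$ on these transitions in (6). The result is
$$\mathrm{Var}(\xi g)\le\sum_u\omega_ug(u)^2+\mathcal N(g),\qquad\mathcal N(g)=\sum_{(x,u)\text{ near}}\frac{f(x)}{n_x}c_{xu}(\nabla_{xu}g)^2 .\tag{9}$$
Here the coefficients $\omega_u\ge0$ do not depend on $g$, and
$$\sum_u\omega_u\le\frac1n+8\sum_x\frac{f(x)}{n_x}\le\frac9n.$$

For an edge $e$, let $g_e(u)=c_e\nabla_e\rho_u$, so that $\xi g_e=c_e\nabla_eh_1$. Lemma 2 gives
$$\sum_e\frac{\mathcal N(g_e)}{c_e}=2\sum_{(x,u)\text{ near}}\frac{f(x)}{n_x}c_{xu}R_{xu}\le4H\zeta .$$
By Cauchy–Schwarz,
$$\sum_e\sqrt{\mathcal N(g_e)}\le3H\sqrt\zeta .\tag{10}$$
Lemma 1 gives $g_e(u)^2\le\ell_e|g_e(u)|$. Another application of Cauchy–Schwarz yields
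$$\sum_e\Big(\sum_u\omega_ug_e(u)^2\Big)^{1/2}\le\Big(\sum_e\ell_e\Big)^{1/2}\Big(\sum_u\omega_u\mathrm{TV}(\rho_u)\Big)^{1/2}\lesssim\Big(\frac{SJ\sqrt L}n\Big)^{1/2}.\tag{11}$$

**Part (b).** The identity $G(I-\gamma K)=I$ says that $\mathbf 1_y=-\sum_{e\text{ into }y}g_e$. Since $\sqrt{\mathcal N}$ is a seminorm, (10) gives $\sum_y\sqrt{\mathcal N(\mathbf 1_y)}\le3H\sqrt\zeta$. Also $\sum_y\sqrt{\omega_y}\le3\sqrt{S/n}$. Now apply (5) and (9) with $g=\mathbf 1_y$, and sum over $y$.

**Part (c).** By (5) and (9)–(11), $\mathrm{TV}(h_1)$ satisfies the claimed bound. By (3), (7) and (8),
$$\mathrm{TV}(h_2)\lesssim\frac{LSH}{\sqrt{n_*n}} .$$
If $J=\sqrt H$, use $n_*\ge Hn$ to bound this by $LSJ/n\le L\sqrt{SJ/n}$. If $J=S$, use $1/n_*\le\zeta$ and $n\ge L^2S^2$ to bound it by $H\sqrt\zeta$. ∎

### A.7 Proof of Proposition 4

The number of queries is $O(S(A+H)n+L^2SH^2/\epsilon^2)$, as claimed. The linear program is always feasible, with $d=0$, and its constraint gives $0\le w\le4C$.

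We apply Proposition 3 in three ways:

- to both pilot estimates, with $\alpha=\hat\alpha=\mathbf 1_x$ for every $x$;
- conditionally on the pilot, to $\hat K^\pi$ with the same initial distributions;
- conditionally on the pilot, to $(\hat K^\mu,\hat\alpha_z)$ for every $z$.

For large $b_2$, all conclusions hold with probability at least $1-\delta$. The implied constants below do not depend on $b_1$.

**Step 1: the allocation.** By part (a), each pilot estimates $K$ and $G$ entrywise within constant factors. The same then holds for $F$, the edge weights under the uniform start, $\bar\ell$ and $\phi$. Hence
$$\tilde\phi_x\asymp1+\phi_x(K^\pi)+\phi_x(K^\mu),$$
and Lemma 2 gives $\sum_x\tilde\phi_x\lesssim SL$. In the second round, both chains therefore have $\zeta\lesssim\epsilon^2/(LH^2)$. The bounds in parts (b) and (c) are thus $O(\epsilon)$.

Fix $z$ and drop it from subscripts. Write $\alpha_0=p(\cdot|z)$.

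**Step 2: the denominator.** Use the network of $(K^\mu,\alpha)$, with visitation measure $f$. Let $f_0=\alpha_0(I-\gamma K_0^\mu)^{-1}$, so that $Hd_z^\mu=\mathbf 1_z+\gamma f_0\otimes\mu$. The vector
$$(f_0-f)(I-\gamma K^\mu)=\alpha_0-\alpha+\gamma f_0(K_0^\mu-K^\mu)$$
has $\ell_1$ norm at most $4\lambda$. The function $h_0=f_0/f-1$ is the combination of the $\rho_u$ with these coefficients. By Lemma 1,
$$\mathrm{TV}(h_0)\le12\lambda J\sqrt L\le12\epsilon.$$

At times $t\le HL$, the state distribution of the smoothed chain dominates that of the true chain multiplied by $(1-\lambda)(1-\lambda/H)^t\ge2/3$. Later times contribute at most $He^{-L}\le\tau/3\le f(y)/3$ to $f_0(y)$. Thus $f_0\le2f$.

Define $\chi=f_0/\hat f=(1+h_0)/(1+h)$, with $\chi(o)=1$. Since $|h_0|\le1$ and $|h|\le1/2$,
$$0\le\chi\le4,\qquad\mathrm{TV}(\chi-1)\le2\,\mathrm{TV}(h_0)+8\,\mathrm{TV}(h)\lesssim\epsilon .\tag{12}$$

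**Step 3: the numerator.** Write $\Lambda_0=I-\gamma K_0^\pi$, $\Lambda=I-\gamma K^\pi$ and $\hat\Lambda=I-\gamma\hat K^\pi$. By part (b), each row of
$$I-\Lambda^{-1}\hat\Lambda=\gamma\Lambda^{-1}(\hat K^\pi-K^\pi)$$
has $\ell_1$ norm $O(\epsilon)$. Each row of $I-\Lambda_0^{-1}\Lambda$ has $\ell_1$ norm at most $2\lambda$. Hence $\hat\Lambda=\Lambda_0(I+\Theta)$, where the rows of $\Theta$ have $\ell_1$ norm $O(\epsilon)$. For every $d$,
$$\hat\alpha-d\hat\Lambda=(\alpha_0-d\Lambda_0)(I+\Theta)+(\hat\alpha-\alpha_0-\alpha_0\Theta),\tag{13}$$
and the last bracket has $\ell_1$ norm $O(\epsilon)$.

The vector $d_0=\alpha_0\Lambda_0^{-1}$ is feasible, because coverage and (12) give
$$\mathbf 1_z+\gamma d_0\otimes\pi=Hd_z^\pi\le CHd_z^\mu\le4C\hat B .$$
By (13), its objective value is $O(\epsilon)$. Applying (13) to the minimizer $\hat d$ gives $\|\alpha_0-\hat d\Lambda_0\|_1\lesssim\epsilon$. Since $E_z(\hat D)=\gamma(\alpha_0-\hat d\Lambda_0)\otimes\pi$,
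$$\|E_z(\hat D)\|_1\lesssim\epsilon .\tag{14}$$

**Step 4: the ratio.** Let $Y(x,a)=\gamma w(x,a)\hat f(x)\mu(a|x)$. Then $\hat D=w(z)\mathbf 1_z+Y$, while the true flow of the output weights is $D=w(z)\mathbf 1_z+\chi Y$. At a pair $(y,b)\ne z$,
$$
\begin{aligned}
&E_z(D)(y,b)-\chi(y)E_z(\hat D)(y,b)\\
&\qquad=\gamma\pi(b|y)\Big[w(z)\alpha_0(y)\big(1-\chi(y)\big)+\sum_{x,a}Y(x,a)p(y|x,a)\big(\chi(x)-\chi(y)\big)\Big].
\end{aligned}
$$
We have $w\le4C$, $\alpha_0\le2\alpha$, $\hat f\le3f/2$ and $K_0^\mu\le2K^\mu$. Hence
$$w(z)\alpha_0(y)\le8Cc_{oy},\qquad \sum_aY(x,a)p(y|x,a)\le12Cc_{xy}.$$
By (12) and (14),
$$\sum_{z'\ne z}|E_z(D)(z')|\le4\|E_z(\hat D)\|_1+12C\,\mathrm{TV}(\chi-1)\lesssim C\epsilon .$$

It remains to bound the entry at $z$. The entries of $E_z(D)$ sum to $1-H^{-1}\sum_{z'}D(z')$. By (3), this differs from the corresponding sum for $\hat D$ by at most
$$\frac{6C}H\sum_xf(x)|\chi(x)-1|\le6C\,\mathrm{TV}(\chi-1).$$
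The sum of all entries is therefore $O(C\epsilon)$, and so is the entry at $z$. Thus $\|E_z(D)\|_1\lesssim C\epsilon=\eta/b_1$, and a large $b_1$ gives $\eta^w\le\eta$.

**Variants.** For flows, replace $J$ and $C$ by $1$ in the parameters, omit everything involving $\mu$, drop the upper constraint, and output $\hat D_z$. Steps 1 and 3 then use only parts (a) and (b) of Proposition 3, and (14) is the required conclusion. This variant needs no coverage assumption.

For non-adaptive sampling, omit the pilot and take $n_x=Hn+L^2SH^2/\epsilon^2$ at every state. Lemma 2 again gives $\zeta\lesssim\epsilon^2/(LH^2)$, so Steps 2–4 apply. The actions and smoothing coins can be drawn in advance, and the number of queries is $O(C^2L^2\Phi_{\rm fix}/\eta^2)$. ∎
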